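# Learning using Local Membership Queries Requires Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awasthi, Feldman and Kanade showed that sparse real polynomials can be learned in polynomial time using membership queries within Hamming distance $O(\log n)$ of random examples. Their algorithm consults the labeler in $\Theta(\log n)$ successive rounds, whereas with unrestricted queries one round is enough. We show that locality makes adaptivity necessary, and we determine how much is needed. Under the uniform distribution we prove the following:

(i) Any statistical algorithm of polynomial cost that learns sparse real polynomials using $\mathrm{polylog}(n)$-local queries needs $(1-o(1))\log\log n/\log\log\log n$ rounds. The bound is unconditional. The class of algorithms includes theirs, and allows arbitrary computation on $n^{\Omega(1)}$ examples at a time.

(ii) This is optimal, including the leading constant. A polynomial time statistical algorithm learns sparse polynomials, and also decision trees, in $(1+o(1))\log\log n/\log\log\log n$ rounds of $O(\log n)$-local queries.

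(iii) For sparse polynomials of logarithmic degree over $\mathrm{GF}(2)$, $\Theta(\log\log n)$ rounds are necessary and sufficient for arbitrary polynomial time algorithms, under a pseudorandomness assumption on juntas.

## 1 Introduction

In the PAC model (Valiant, 1984), a learner sees random labeled examples. Membership queries also let it choose points to be labeled. This makes classes such as decision trees and sparse polynomials efficiently learnable (Kushilevitz and Mansour, 1993; Schapire and Sellie, 1996). Such queries place two demands on a labeler: it must label artificial points, and it must remain available while the algorithm runs.

**Local Membership Queries**: Awasthi, Feldman and Kanade (2013), henceforth AFK, point out both difficulties and address the first. A query is *$r$-local* if it is within Hamming distance $r$ of a random example. Their main theorem is that sparse real polynomials over $\{0,1\}^n$ are learnable in polynomial time using $O(\log n)$-local queries. It holds under every locally smooth distribution, and in particular under the uniform one. Their algorithms grow monomials one variable at a time, with a new round of queries for each degree.

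**Rounds of Queries**: Under the uniform distribution, the second difficulty can also be removed. Large Fourier coefficients can be found using one round of non-local queries (Levin, 1993; Bshouty et al., 2005; Feldman, 2007), and this suffices to learn sparse polynomials. Can the theorem of AFK be improved so that both difficulties disappear? One could then collect examples together with some small perturbations of them, have everything labeled once, and learn offline.

**Our Results**: Our main result rules this out, even with any constant number of rounds, for *statistical* learners (Definition 2.1). Such a learner accesses examples, and the answers to queries around them, through approximate expectations. Its *cost* bounds the number of queries and the inverse tolerance. The sparse polynomial and decision tree algorithms of AFK have this form. So does the non-local method of Bshouty et al. (2005).

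**Theorem 1.1.** *Consider statistical learners that use $\mathrm{polylog}(n)$-local queries to learn $n$-sparse real polynomials, with coefficients bounded by $n$, to squared error $1/2$ under the uniform distribution. Polynomial cost requires*
$$(1-o(1))\frac{\log\log n}{\log\log\log n}$$
*rounds. With a constant number $R$ of rounds, the cost is $n^{\Omega((\log n)^{1/(2R+1)})}$. For $R=1$ this holds even for $n^{1/8}$-local queries.*

The hard polynomials have norm $1\pm o(1)$, so the learner cannot even halve the error of the zero hypothesis. The bound on the number of rounds is attained.

**Theorem 1.2.** *Let $d=\lceil\log(2nt^2B^2/\epsilon)\rceil$ and $R\ge1$. Under the uniform distribution, $t$-sparse real polynomials with coefficients bounded by $B$ are learnable to squared error $\epsilon$ by a statistical learner that uses $R$ rounds of $d$-local queries, with time and cost*
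$$(ntB/\epsilon)^{O(1+d^{1/(R+1)}/R)}.$$
*The same holds for $t$-leaf decision trees, with $B=1$. In particular, $(1+o(1))\log d/\log\log d$ rounds suffice for polynomial time.*

Over $\mathrm{GF}(2)$ we can drop the restriction to statistical learners, at the price of a hardness assumption.

**Theorem 1.3.** *Under the uniform distribution, $n$-sparse polynomials over $\mathrm{GF}(2)$ of degree at most $\log n$ are learnable in polynomial time using $O(\log\log n)$ rounds of $(\log n)$-local queries. Under Assumption 5.1, no polynomial time algorithm learns them to error $1/n$ in $o(\log\log n)$ rounds, even using $2^{\sqrt{\log n}}$-local queries.*

**Techniques**: The hard polynomial is a sum of parities, indexed by shifts of a product of Reed–Solomon codes. The shift has one secret component for each round. Successive codes have smaller alphabets and larger dimensions. A local query chosen without knowing the $j$th component touches few variables of any one parity. The later codes look uniform on so few coordinates, and so they should hide the later components.

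The main difficulty is that the labels are exact real numbers, the target has only $n$ terms, and we need indistinguishability to within $n^{-K}$ for every $K$. A central limit theorem gives only a fixed polynomial error. We therefore add independent copies of the construction at geometrically decreasing scales, with Gaussian coefficients at the last scale only. Each scale smooths the one above it. This turns agreement of $O(K)$ moments into statistical distance $n^{-K}$.

The algorithm uses the fact that the Fourier weight of the supersets of a set cannot drop sharply at every size as the set grows. When the drop is small, few extensions are plausible, and many can be guessed at once.

**Related work**: The lower bounds for local queries that we know of concern the radius. AFK show that constant radius does not help in agnostic learning, and Bary-Weisberg et al. (2020) prove distribution-free hardness results. We know of no earlier lower bound on the number of rounds in this model.

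Rounds of unrestricted queries have been studied for decision trees (Bshouty and Haddad-Zaknoon, 2019), sparse real polynomials (Erginbas et al., 2026) and hypergraphs (Balkanski et al., 2022). Revealing one hidden layer per round is a standard plan for adaptivity lower bounds, used in the last of these papers and by Balkanski and Singer (2018). Those bounds are information-theoretic. In our setting polynomially many random examples already determine a good hypothesis, so some restriction on the learner is unavoidable.

Statistical queries are due to Kearns (1998). Queries on several examples at once were studied by Blum et al. (2003) and Feldman and Ghazi (2017). Our second moment argument follows the approach of Blum et al. (1994), and the smoothing argument uses Lindeberg's replacement method. From AFK we take the $L_2$ test and the use of BCH codes to neutralize local queries.

**Organization**: Section 2 defines the model. Sections 3, 4 and 5 treat Theorems 1.1, 1.2 and 1.3, and Appendices A, B and C complete the respective proofs. Section 6 lists open questions.

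## 2 Notation and Preliminaries

**Notation**: Logarithms are to base 2, $\lambda=\log n$, and $n$ is sufficiently large. Examples are uniformly distributed. The class $\mathbb R^n_{t,B}$ consists of the multilinear polynomials over $\{0,1\}^n$ with at most $t$ non-zero coefficients, each of magnitude at most $B$. We assume $B\ge1\ge\epsilon$.

Except when working over $\mathrm{GF}(2)$, we write bits as $\pm1$ and use the Fourier expansion $f=\sum_S\hat f(S)\chi_S$. A parity of $k$ variables expands over $\{0,1\}^n$ into $2^k$ monomials, with coefficients of magnitude at most $2^k$. For $e\subseteq[n]$, the point $x^e$ is $x$ with the bits in $e$ flipped. The $L_1$ distance between the laws of $U$ and $U'$ is
$$\mathrm{dist}(U,U')=\sup_{|\phi|\le1}|\mathbb E\phi(U)-\mathbb E\phi(U')|.$$

**Rounds**: An $R$-round, $r$-local learner draws labeled examples and then submits $R$ successive lists of queries $x^e$, where $x$ is one of the examples and $|e|\le r$. Each list may depend on all earlier answers. The learner must succeed with probability at least $2/3$.

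**Definition 2.1 (Statistical Learning using Local Queries).** A *batch* $X$ consists of independent uniform points $x_1,\dots,x_b$ and a string of random bits. Its initial *record* $Z_0(X)$ consists of $X$ and $f(x_1),\dots,f(x_b)$. An $R$-round, $r$-local statistical learner of cost $\Lambda$ works in stages $j=0,\dots,R$.

1. At the start of stage $j\ge1$ it fixes a rule $Q_j$, which maps a record to a list of at most $\Lambda$ pairs $(l,e)$ with $l\in[b]$ and $|e|\le r$. The record $Z_j(X)$ consists of $Z_{j-1}(X)$ and the exact values $f(x_l^e)$ for the pairs in $Q_j(Z_{j-1}(X))$.
2. During stage $j$ it may ask *statistical queries* $\phi$, which map records to $[-1,1]$. The answer may be any number within $1/\Lambda$ of $\mathbb E_X\phi(Z_j(X))$.
3. It asks at most $\Lambda$ statistical queries in total, and then outputs a hypothesis.

The learner may be randomized, and its computation is unbounded. Its statistical queries are fully adaptive, since only the rounds of membership queries are counted. The tests and regressions of AFK fit this definition with $b=1$.

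## 3 Lower Bound for Learning Sparse Polynomials

In this section we prove the following result. The constants have not been optimized.

**Theorem 3.1.** *Let $K,R$ be positive integers and $\Gamma=10^5K^2R$. Suppose that*
$$\Gamma^R(K+\log\lambda)\le\frac{\lambda}{2000},\qquad \log r\le\frac{\lambda}{8\Gamma^{R-1}},\qquad b\le n^{1/200}.$$
*Then no $R$-round, $r$-local statistical learner with batch size $b$ and cost $n^K$ learns $\mathbb R^n_{n,n}$ to squared error $1/2$.*

If $K$ and $\gamma>0$ are constants and $R\le(1-\gamma)\log\lambda/\log\log\lambda$, then $\Gamma^R\le\lambda^{1-\gamma+o(1)}$. The hypotheses then hold even for $\log r=\lambda^{\gamma/2}$. If $R$ is constant, they hold for polylogarithmic $r$ with $K$ a small multiple of $\lambda^{1/(2R+1)}$. For $R=1$ they allow $r=n^{1/8}$. Thus Theorem 1.1 follows.

**The Code**: Set $k=\lfloor\lambda/4\rfloor$, $p=60K$ and $\ell=\lfloor\lambda/(2\Gamma^R)\rfloor$. For $1\le j\le R+1$, let $\ell_j=\ell\,\Gamma^{R+1-j}$, and let $\mathbb F_{(j)}$ be the field with $2^{\ell_j}$ elements. Define
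$$q_0=0,\qquad q_j=\lceil8K\lambda/\ell_j\rceil\ \ (1\le j\le R),\qquad m_j=p\,q_{j-1}\ \ (1\le j\le R+1).$$
Let $C_j\subseteq\mathbb F_{(j)}^k$ be a Reed–Solomon code of dimension $m_j$, so that $C_1=\{0\}$. Any $m_j$ coordinates of a random word of $C_j$ are independent and uniform.

Put $G=\prod_j\mathbb F_{(j)}$ and regard $C=\prod_jC_j$ as a subgroup of $G^k$. Two distinct words of $C$ agree in fewer than $m_{R+1}$ coordinates. The subscripts $\le j$ and $>j$ select the corresponding factors of these products.

**Fact 3.2.** *The following are true. In particular, the codes exist.*

1. $\ell\ge\max(400K,\log k)$, $\;k|G|\le n$, *and* $r\le2^{\ell_j/2}$ *for* $j\le R$.
2. $p\,m_{R+1}\le k/2$.
3. $n^{0.0048}\le|C|\le n^{0.0054}$.

*Proof.* The first part follows from $\ell\ge\lambda/(4\Gamma^R)\ge500(K+\log\lambda)$ and $\sum_j\ell_j\le0.51\lambda$. For the others, use $8K\lambda\le q_j\ell_j\le9K\lambda$. This gives $p\,m_{R+1}\le9p^2K\lambda/(\ell\Gamma)\le\lambda/1200$. It also bounds $\log|C|=\sum_{j=1}^Rp\,q_j\ell_j/\Gamma$ as stated. ∎

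**The Target**: Index $k|G|$ of the variables by pairs $(i,g)\in[k]\times G$, and call $i$ the *block* of such a variable. For $a\in G^k$, let $\chi_a(x)=\prod_{i\le k}x_{i,a_i}$. Choose a uniform secret $s=(s_1,\dots,s_R)$ with $s_j\in\mathbb F_{(j)}^k$. A *piece* is a random polynomial
$$|C|^{-1/2}\sum_{c\in C}\sigma_c\,\chi_{c+(s,u)},$$
where $u\in\mathbb F_{(R+1)}^k$ is uniform and the $\sigma_c$ are independent uniform signs. In a *Gaussian piece*, the $\sigma_c$ are standard Gaussians instead.

Let $H=\lceil\sqrt n\rceil$, $J=\lceil7K\lambda\rceil$ and $\nu=(p+1)H\sum_{i=0}^J4^{-i}$. The target is
$$f=\nu^{-1/2}\sum_{i=0}^J2^{-i}\sum_{l=1}^{(p+1)H}g_{i,l}.\tag{1}$$
Given $s$, the $g_{i,l}$ are independent. They are pieces for $i<J$ and Gaussian pieces for $i=J$. Their number is $P=(p+1)(J+1)H\le n^{0.51}$.

**Claim 3.3.** *Fix $s$ and a function $h$. With probability $1-o(1)$, we have $f\in\mathbb R^n_{n,n}$ and $\|f-h\|_2^2\ge1-o(1)$.*

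*Proof.* Two pieces are orthogonal unless their shifts $u$ differ by a word of $C_{R+1}$. By a union bound, all pieces are orthogonal except with probability $P^2|C|2^{-\ell k}=o(1)$. The non-Gaussian pieces have norm 1, and the Gaussian part of $f$ has expected squared norm at most $4^{-J}$. So $\|f\|_2=1\pm o(1)$ with probability $1-o(1)$. In that case $f$ has at most $P|C|2^k\le n$ monomials, with coefficients of magnitude at most $2^k\sqrt{P|C|}\,\|f\|_2\le n$.

Let $\bar h$ be a unit vector of which $h$ is a multiple. The $\sigma_c$ are independent and centered, so Parseval's identity gives $\mathbb E\langle f,\bar h\rangle^2\le1/|C|=o(1)$. Finally, $\|f-h\|_2^2\ge\|f\|_2^2-\langle f,\bar h\rangle^2$. ∎

**Thin Queries and Views**: Let $0\le j\le R$. Call a set $e$ *$j$-thin* if, for every $w\in C_{\le j}+s_{\le j}$, there are at most $q_j$ blocks $i$ in which $e$ contains a variable $(i,g)$ with $g_{\le j}=w_i$. This property depends only on $s_{\le j}$. The empty set is $0$-thin, and a $j$-thin set is also $(j+1)$-thin.

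Let $\Psi_j$ be the set of characters of the group $C_{\le j}\times G_{>j}^k$ that involve at most $q_j$ of the $k$ factors $G_{>j}$. They take values $\pm1$, because the fields have characteristic 2. Their number satisfies
$$|\Psi_j|\le|C|\,(k|G_{>j}|)^{q_j}\le|C|\,2^{3q_j\ell_{j+1}}\le n^{0.006}.$$
The *level-$j$ view* at $x$ is the vector
$$V_j(x)=\Big(\sum_a\hat f(a)\,\chi_a(x)\,\psi(a_{\le j}-s_{\le j},\,a_{>j})\Big)_{\psi\in\Psi_j},$$
where $a$ ranges over the words whose parities occur in $f$.

**Claim 3.4.** *The following are true:*

1. *If $e$ is $j$-thin, then $f(x^e)$ is a linear function of $V_j(x)$ whose coefficients depend only on $e$ and $s_{\le j}$.*
2. *Fix $j\ge1$, $s_{<j}$, and $e$ with $|e|\le r$. Then $\Pr_{s_j}[e\text{ is not }j\text{-thin}]\le n^{-3K}$.*

*Proof.* We have $\chi_a(x^e)=\chi_a(x)(-1)^{|\{i:(i,a_i)\in e\}|}$. For each fixed $a_{\le j}$, the sign depends on at most $q_j$ coordinates of $a_{>j}$. As a function of $(a_{\le j}-s_{\le j},a_{>j})$, it therefore lies in the span of $\Psi_j$. This proves the first part.

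If $e$ is not $j$-thin, then some $c\in C_j$ and some $q_j+1$ variables $(i,g)\in e$ in distinct blocks satisfy $g_j=(c+s_j)_i$. By a union bound, this has probability at most
$$|C|\,(r2^{-\ell_j})^{q_j+1}\le|C|\,2^{-q_j\ell_j/2}\le n^{-3K}.\qquad∎$$

The next lemma is the main step. It says that the views at different examples look independent, and that their distribution does not reveal $s$. The proof is in Appendix A.

**Lemma 3.5.** *For each $0\le j\le R$ there is a distribution $\mu_j$ on $\mathbb R^{\Psi_j}$ such that, for every $s$,*
$$\mathbb E_{x_1,\dots,x_{2b}}\ \mathrm{dist}\Big(\big(V_j(x_1),\dots,V_j(x_{2b})\big),\ \mu_j^{\otimes2b}\Big)\le n^{-4K}.$$
*Inside the distance, $s$ and the points are fixed, and the randomness is that of the pieces.*

*Proof of Theorem 3.1.* Fix the coins of the learner. We describe a simulated run that depends only on $s$, and show that its answers are valid for most targets.

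For $y\in(\mathbb R^{\Psi_j})^b$, define a record $\tilde Z_j(X,y)$ by running $Q_1,\dots,Q_j$ with $y_l$ in place of $V_j(x_l)$. Labels and $j$-thin queries are answered by the linear functions of Claim 3.4. All other queries are answered by 0. In the simulated run, a statistical query $\phi$ in stage $j$ receives the answer
$$\alpha_\phi=\mathbb E_{X,\ y\sim\mu_j^{\otimes b}}\ \phi(\tilde Z_j(X,y)).$$
By induction, this run depends only on $s_{\le j}$ up to and including the choice of $Q_{j+1}$. From now on $Z_j(X)$ denotes the true record under the rules chosen in this run.

*Most queries are thin.* Call $X$ *$j$-bad* if $Z_j(X)$ contains a query that is not $j$-thin. If $X$ is not $j$-bad, then $Z_j(X)=\tilde Z_j(X,V_j(X))$, where $V_j(X)$ lists the $b$ views. Let $\eta_j=\Pr_{f,X}[X\text{ is }j\text{-bad}]$, so that $\eta_0=0$.

If $X$ is $(j+1)$-bad but not $j$-bad, then $Q_{j+1}(\tilde Z_j(X,V_j(X)))$ lists a set that is not $(j+1)$-thin. By Lemma 3.5, replacing $V_j(X)$ by an independent $y\sim\mu_j^{\otimes b}$ changes the probability of this last event by at most $n^{-4K}$. After the replacement, the list is a function of $(X,y,s_{\le j})$, and so is independent of $s_{j+1}$. Claim 3.4 gives
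$$\eta_{j+1}\le\eta_j+n^{-4K}+n^K\cdot n^{-3K}.$$
Hence $\eta_j\le2Rn^{-2K}$. By Markov's inequality, except with probability $8R^2n^{-K}=o(1)$ over the target,
$$\Pr_X[X\text{ is }j\text{-bad}]\le n^{-K}/4\quad\text{for all }j.\tag{2}$$

*The answers are valid.* Fix $s$ and a query $\phi$ asked in stage $j$. The function $\tilde\phi(X,y)=\phi(\tilde Z_j(X,y))-\alpha_\phi$ is bounded by 2. It has mean zero when $y\sim\mu_j^{\otimes b}$ is independent of $X$. For independent batches $X,X'$, Lemma 3.5 gives
$$\mathbb E_f\big(\mathbb E_X\tilde\phi(X,V_j(X))\big)^2=\mathbb E_{X,X'}\mathbb E_f\big[\tilde\phi(X,V_j(X))\,\tilde\phi(X',V_j(X'))\big]\le4n^{-4K}.$$
So $|\mathbb E_X\tilde\phi(X,V_j(X))|\le n^{-K}/2$ except with probability $16n^{-2K}$. Take a union bound over the $n^K$ queries and use (2). With probability $1-o(1)$, every $\alpha_\phi$ is within $n^{-K}$ of $\mathbb E_X\phi(Z_j(X))$.

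*The hypothesis is poor.* The output of the simulated run depends only on $s$. By Claim 3.3, with probability $1-o(1)$ the target is in $\mathbb R^n_{n,n}$ and this output has error $1-o(1)$.

Now average over the coins. For some fixed $s$ and $f\in\mathbb R^n_{n,n}$, with probability $1-o(1)$ the simulated answers are all valid and the output has error above $1/2$. The learner therefore fails against the oracle that returns $\alpha_\phi$ when it is valid, and the true expectation otherwise. ∎

## 4 Learning Sparse Polynomials and Decision Trees in Few Rounds

A simple change already reduces the algorithms of AFK to $O(\log\log n)$ rounds. In each round, one tests all unions of two sets that have passed, up to the degree bound, so that the size reached doubles. To match Theorem 3.1, the size must grow by an unbounded factor in a typical round.

Let $g=f/(tB)$. A conjunction of $m$ literals has $2^m$ non-zero Fourier coefficients, each of magnitude $2^{-m}$ and degree at most $m$. So for both classes in Theorem 1.2,
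$$\sum_S|\hat g(S)|\le1,\qquad|\hat g(S)|\le2^{-|S|},\qquad\text{and hence}\qquad\sum_S2^{|S|}\hat g(S)^2\le1.\tag{3}$$

**$L_2$ Test**: Let $w(S)=\sum_{T\supseteq S}\hat g(T)^2$. As AFK observe, $w(S)=\mathbb E_x[g_S(x)^2]$, where $g_S(x)\in[-1,1]$ is the average of $g\chi_S$ over all settings of the bits in $S$. Thus $w(S)$ is estimated by one statistical query, after $2^{|S|}$ membership queries per example, each $|S|$-local.

We may assume $R\le d$. The algorithm appears in Figure 1, where $K=36\lceil d^{1/(R+1)}/R\rceil$.

> **Algorithm**: Learning in $R$ Rounds
>
> **inputs**: $d$, $K$, $R$, random examples, local membership queries
>
> 1. **let** $\mathcal S$ be the family of all sets of size at most $\min(K,d)$.
> 2. **for** $j=1,\dots,R$:
>    - (a) Using one round of queries, obtain an estimate $\tilde w(S)$ within $4^{-d}/8$ of $w(S)$ for each untested $S\in\mathcal S$. Call a tested set *heavy* if $\tilde w(S)\ge4^{-d}/2$.
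>    - (b) **for** each heavy $S$, each $u\in[d]$ and each $\Delta\in[3d]$, **let**
>      $$\mathcal F=\{U:\ |U|=u,\ S\cup U\text{ is heavy},\ \tilde w(S\cup U)\ge2^{-\Delta}\tilde w(S)\}.$$
>      Add to $\mathcal S$ every $V$ with $u\le|V|\le\min(d,Kdu/\Delta)$ all of whose $u$-subsets lie in $\mathcal F$.
> 3. From random examples, obtain an estimate $\tilde g(S)$ within $(2^d|\mathcal S|)^{-1/2}$ of $\hat g(S)$ for each $S\in\mathcal S$.
>
> **output**: $h=tB\sum_{S\in\mathcal S}\tilde g(S)\chi_S$

*Figure 1: Learning sparse polynomials and decision trees in $R$ rounds.*

The following claims are proved in Appendix B.

**Claim 4.1.** *Each triple $(S,u,\Delta)$ in step 2(b) contributes $2^{O(Kd)}$ sets.*

**Claim 4.2.** *After step 2, $\mathcal S$ contains every $T$ with $|\hat g(T)|\ge2^{-d}$.*

*Proof of Theorem 1.2.* By (3), $\sum_Sw(S)\le1$, so there are $O(4^d)$ heavy sets. The sets $V$ in step 2(b) can be listed in order of size, since each one of size above $u$ extends a smaller one by a single variable. As $n\le2^d$, Claim 4.1 bounds the time and cost by $2^{O(Kd)}$. By Hoeffding's inequality, $2^{O(Kd)}$ examples give all the estimates with probability at least $2/3$.

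By Claim 4.2 and (3), $\sum_{S\notin\mathcal S}\hat g(S)^2\le2^{-d}$. Step 3 adds squared error at most $2^{-d}$. Thus $\|f-h\|_2^2\le2t^2B^22^{-d}\le\epsilon$. For a decision tree, $\mathrm{sign}(h)$ has error at most $\epsilon$. Finally, $K=36$ once $R^R\ge d$. ∎

## 5 Lower Bound for Learning Polynomials over GF(2)

Blum et al. (1993) proposed a random junta, namely the sum of a parity and a majority on hidden sets of variables, as a source of cryptographic hardness. We use an assumption of this kind.

**Assumption 5.1.** *Let $M=2^{\lfloor k^{1/4}\rfloor}$. There are distributions $\mathcal J_k$ over $k$-juntas $\{0,1\}^M\to\{0,1\}$ with the following property for every constant $c$ and all large $k$. No circuit of size $2^{ck}$ distinguishes, with advantage $2^{-ck}$, uniform examples labeled by a function drawn from $\mathcal J_k$ from uniform examples with independent random labels.*

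Here $k$ is about $\log^4M$, whereas the original proposal has $k=\Theta(\log M)$. The best known algorithms for learning juntas take time $M^{\Theta(k)}$ (Mossel et al., 2004; Valiant, 2015), which in this range is $2^{\Theta(k^{5/4})}$.

**Theorem 5.2.** *Suppose Assumption 5.1 holds, and let $K\ge1$ be a fixed integer. Any algorithm running in time $n^K$ that learns $n$-sparse polynomials over $\mathrm{GF}(2)$ of degree at most $\log n$ to error $1/n$, using $2^{\sqrt{\log n}}$-local queries, needs more than $\log\log n/(3\log(100K))$ rounds.*

The construction again has one layer for each round. A random polynomial of degree $q$ over $\mathrm{GF}(2)$ is exactly uniform on every Hamming ball of radius $q$, so it acts as a one-time pad for the deeper layers. Juntas supply a fresh pad at each example, and a BCH code protects the juntas from local queries. Appendix C gives this proof and the algorithm of Theorem 1.3.

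## 6 Conclusions and Future Work

For statistical learners under the uniform distribution, the $\Theta(\log n)$ rounds in the sparse polynomial algorithm of AFK can be reduced to $(1+o(1))\log\log n/\log\log\log n$, and no further. Several questions remain open:

(i) Does the lower bound for real polynomials hold for all efficient algorithms, under a standard assumption?

(ii) For constant $R$, the exponent of $n$ has order between $(\log n)^{1/(2R+1)}$ and $(\log n)^{1/(R+1)}$. What is its true order?

(iii) Our hard real polynomials are not Boolean. Do decision trees also need an unbounded number of rounds?

## A Lower Bound for Learning Sparse Polynomials

We first prove a general comparison lemma and then apply it to the views. For random vectors $U,U'\in\mathbb R^D$, let
$$\delta_m(U,U')=\sum_{v=1}^m\ \sum_{i_1,\dots,i_v\in[D]}\big|\mathbb E[U_{i_1}\cdots U_{i_v}]-\mathbb E[U'_{i_1}\cdots U'_{i_v}]\big|.$$

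**Fact A.1.** *The following are true:*

1. *Let $N\sim\mathcal N(0,\tau^2I)$ be independent of $U,U'$, with $\tau\ge1$. For every $m\ge1$,*
$$\mathrm{dist}(U+N,U'+N)\le\delta_{m-1}(U,U')+\tau^{-m}\big(\mathbb E\|U\|_1^m+\mathbb E\|U'\|_1^m\big).$$
2. $\mathrm{dist}(\mathcal N(0,\Sigma),\mathcal N(0,I))\le4\|\Sigma-I\|_F$.

*Proof.* Let $|\phi|\le1$. For a multi-index $\alpha$, the derivative $\partial^\alpha$ of $y\mapsto\mathbb E\phi(y+N)$ is $\tau^{-|\alpha|}\mathbb E[\phi(y+N)\mathrm{He}_\alpha(N/\tau)]$. The Hermite polynomial $\mathrm{He}_\alpha$ has second moment $\alpha!$, so this derivative is bounded by $|\alpha|!\,\tau^{-|\alpha|}$. Taylor's theorem at 0 gives the first part.

The second part is trivial if $\|\Sigma-I\|_F>1/2$. Otherwise, let $\theta_i$ be the eigenvalues of $\Sigma-I$. The relative entropy is $\frac12\sum_i(\theta_i-\ln(1+\theta_i))\le\frac12\sum_i\theta_i^2$, and Pinsker's inequality applies. ∎

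Call $W=\sum_a\sigma_av_a\in\mathbb R^D$ a *sign sum* if $(v_a)$ is a random finite family of vectors with $\sum_av_a(i)^2=1$ for every coordinate $i$, and the $\sigma_a$ are uniform signs, independent of each other and of the vectors. Let $\tilde W$ be the same sum with standard Gaussians in place of the signs. Using independent copies of $W$ and $\tilde W$, define, as in (1),
$$\mathsf S(W)=\sum_{i=0}^{J-1}2^{-i}\sum_{l=1}^{(p+1)H}W_{i,l}+2^{-J}\sum_{l=1}^{(p+1)H}\tilde W_l.$$

**Lemma A.2.** *Let $W,W'$ be sign sums in $\mathbb R^D$ whose $\ell_1$ norms are always at most $L$, where $L\ge D$. Suppose $W'$ has covariance $I$. Put $\delta=\delta_p(W,W')$ and $\beta=24(J+1)(L^3H^{-1/2}+H\delta)$. If $\beta\le1/2$, then*
$$\mathrm{dist}(\mathsf S(W),\mathsf S(W'))\le6P(\beta^p+\delta+2^{-J}L).$$

*Proof.* Split each sum into $p+1$ groups, each having $H$ summands at every scale. Let $\gamma$ be the centered Gaussian law with covariance $H\sum_{i=0}^J4^{-i}I$.

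*Step 1: the sum of one group is within $\beta$ of $\gamma$.* We treat $W$. The argument for $W'$ is the same, with 0 in place of $\delta$.

Given the vectors $v_a$, the scale-$J$ summands add up to a Gaussian with covariance $4^{-J}H\Sigma$. Here $\Sigma$ is an average of $H$ independent matrices $\sum_av_av_a^{\top}$. These have entries in $[-1,1]$ and mean $\mathrm{Cov}(W)$, so $\mathbb E\|\Sigma-I\|_F\le DH^{-1/2}+\delta$. By Fact A.1(2), replacing $\Sigma$ by $I$ costs at most $4(DH^{-1/2}+\delta)$ in distance.

Next, for $i=J-1,\dots,0$, replace the summands $2^{-i}W$ one at a time by $2^{-i}\mathcal N(0,I)$. Scale $i+1$ has already been replaced, so it supplies an independent Gaussian with covariance $4^{-i-1}HI$. Rescale by $2^i$ and apply Fact A.1(1) with $m=3$ and $\tau=\sqrt H/2$. Each replacement costs at most $\delta+8H^{-3/2}(L^3+2D^3)$. There are $JH$ replacements, so the total cost is at most $\beta$.

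*Step 2: $p$ groups amplify this bound.* Turn $\mathsf S(W)$ into $\mathsf S(W')$ one summand at a time, finishing each group before starting the next. At every step, the other $p$ groups have laws $\rho_1,\dots,\rho_p$ within $\beta$ of $\gamma$. By telescoping,
$$\rho_1*\cdots*\rho_p=(\rho_1-\gamma)*\cdots*(\rho_p-\gamma)+\gamma*\kappa,$$
where
$$\kappa=\sum_{i=1}^p(\rho_1-\gamma)*\cdots*(\rho_{i-1}-\gamma)*\rho_{i+1}*\cdots*\rho_p.$$
The first signed measure on the right has $L_1$ norm at most $\beta^p$, and $\|\kappa\|_1\le\sum_i\beta^{i-1}\le2$. So replacing a summand $U$ by $U'$ costs at most
$$2\beta^p+2\,\mathrm{dist}(U+N,U'+N),\qquad N\sim\gamma.$$
At scales $i<J$, Fact A.1(1) with $m=p$ bounds the last distance by $\delta+2(L/\sqrt H)^p\le\delta+2\beta^p$. At scale $J$, the case $m=1$ bounds it by $2\cdot2^{-J}D$. Summing over the $P$ summands proves the lemma. ∎

*Proof of Lemma 3.5.* Fix $s$ and $j$. Let $D=2b|\Psi_j|$, so that $D|C|\le n^{1/50}$. One piece contributes to the $2b$ views the vector
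$$W_{l,\psi}=|C|^{-1/2}\sum_{c\in C}\sigma_c\,\chi_{c+(s,u)}(x_l)\,\psi(c+z),\qquad z=(0,s_{j+1},\dots,s_R,u).$$
We compare it with
$$W'_{l,\psi}=|C|^{-1/2}\sum_{c\in C}\sigma_{l,c}\,\psi(c),$$
where all the signs $\sigma_{l,c}$ are independent. Both are sign sums of $\ell_1$ norm at most $L=n^{1/50}$.

The joint view is distributed as $\nu^{-1/2}\mathsf S(W)$. The vector $\nu^{-1/2}\mathsf S(W')$ consists of $2b$ independent, identically distributed parts. Let $\mu_j$ be their common law. It depends on neither $s$ nor the points.

A product of at most $p$ members of $\Psi_j$ involves at most $pq_j=m_{j+1}$ blocks, and $C_{>j}$ is uniform on those blocks. Therefore
$$\text{if such a product is trivial on }C,\text{ then it is the trivial character.}\tag{4}$$
In particular, distinct members of $\Psi_j$ are orthogonal on $C$, and so $W'$ has covariance $I$.

**Comparing Moments**: Fix coordinates $(l_1,\psi_1),\dots,(l_m,\psi_m)$ with $m\le p$, and put $\psi=\prod_v\psi_v$. Expand the corresponding moments of $W$ and $W'$ as sums over $(c_1,\dots,c_m)\in C^m$. Call a tuple *paired* if every pair $(l,c)$ occurs an even number of times among the $(l_v,c_v)$.

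Only paired tuples contribute to the moment of $W'$, which equals
$$A=|C|^{-m/2}\sum_{\text{paired}}\ \prod_v\psi_v(c_v).$$
Their contribution to the moment of $W$ is $A\cdot\mathbb E_u\psi(z)$. Adding a fixed $c\in C$ to every $c_v$ permutes the paired tuples, so $A=\psi(c)A$ for all $c\in C$. By (4), either $A=0$ or $\psi$ is trivial. In both cases the two contributions agree.

Now take an unpaired tuple. For some $l$, the set $O$ of words occurring an odd number of times with $l$ is non-empty. The contribution of the tuple to the moment of $W$ has the form
$$\mathbb E_u\Big[\theta(u)\prod_{c\in O}\chi_{c+(s,u)}(x_l)\Big],$$
where $|\theta|\le1$ and $\theta$ does not depend on $x_l$. The product is a parity of $x_l$. By orthogonality, the mean square of this contribution over $x_l$ is at most the probability that independent shifts $u,u'$ give the same parity.

Fix a word of $O$. In at least $k-p\,m_{R+1}\ge k/2$ blocks it differs from every other word of $O$. In such a block $i$, the variables of the parity form a translate, by $u_i$, of a fixed non-empty set of size at most $p$. Given $u_i$, at most $p$ values of $u'_i$ give the same translate. The probability above is therefore at most $(p2^{-\ell})^{k/2}\le2^{-\ell k/4}$. Since $\ell\ge400K$ and $k\ge\lambda/5$, the mean absolute contribution is at most $2^{-\ell k/8}\le n^{-10K}$.

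Summing over all moments and tuples, $\delta=\delta_p(W,W')$ satisfies
$$\mathbb E_{x_1,\dots,x_{2b}}\,\delta\le p\,(D|C|)^p\,n^{-10K}\le n^{-8K}.$$

**Applying Lemma A.2**: If $\delta\le1/n$, then $\beta\le n^{-1/10}$, and the distance is at most
$$6P(n^{-6K}+\delta+n^{1/50-7K})\le n^{-5K}+2n\delta.$$
If $\delta>1/n$, the last bound holds trivially. Averaging over the points gives $n^{-5K}+2n^{1-8K}\le n^{-4K}$. ∎

## B Learning Sparse Polynomials and Decision Trees in Few Rounds

Every heavy set satisfies $w(S)\ge\frac38\,4^{-d}$, and hence
$$\tfrac23w(S)\le\tilde w(S)\le\tfrac43w(S).\tag{5}$$
We use the Kruskal–Katona theorem in the following form (Lovász, 1979). Suppose a family of $v$-sets has $\binom yv$ members, for a real $y\ge v$. Then for $u\le v$, its members contain at least $\binom yu$ distinct $u$-sets.

*Proof of Claim 4.1.* The quantity $\binom mu2^{-m}$ is non-increasing for $m\ge2u$. Splitting the sum below at $|T|=3d$ and using (3), we get
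$$\sum_{|U|=u}w(S\cup U)=\sum_{T\supseteq S}\binom{|T|}u\hat g(T)^2\le\binom{3d}u\big(w(S)+8^{-d}\big)\le2\binom{3d}uw(S).$$
By (5), each $U\in\mathcal F$ has $w(S\cup U)\ge2^{-\Delta-1}w(S)$. Therefore
$$|\mathcal F|\le2^{\Delta+2}\binom{3d}u\le\binom{y_0}u,\qquad\text{where }y_0=3d\cdot2^{(\Delta+2)/u}.$$
Let $u\le v\le Kdu/\Delta$. By the Kruskal–Katona theorem, the number of $v$-sets all of whose $u$-subsets lie in $\mathcal F$ is at most
$$\frac{y_0^v}{v!}=2^{(\Delta+2)v/u}\,\frac{(3d)^v}{v!}\le2^{3Kd}e^{3d}.$$
Summing over $v\le d$ proves the claim. ∎

*Proof of Claim 4.2.* By (3), $|T|\le d$. Every $S\subseteq T$ has $w(S)\ge4^{-d}$, and so is heavy once tested. The function
$$\varphi(i)=-\log\min\{w(S):S\subseteq T,\ |S|\le i\}$$
is non-decreasing, with values in $[0,2d]$. Define $a_1=K$ and
$$u_j=\lfloor a_j/2\rfloor,\qquad\Delta_j=\lceil\varphi(a_j)-\varphi(u_j)\rceil+1,\qquad a_{j+1}=\lfloor Kdu_j/\Delta_j\rfloor.$$

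We show by induction that after $j-1$ iterations, $\mathcal S$ contains all subsets of $T$ of size at most $a_j$. Step 1 gives the case $j=1$. In the inductive step there is nothing to prove if $a_j\ge|T|$.

Otherwise, let $S$ attain the minimum in $\varphi(u_j)$. For every $u_j$-subset $U$ of $T$, the set $S\cup U$ has size at most $a_j$, so it is heavy in iteration $j$. By (5),
$$\tilde w(S\cup U)/\tilde w(S)\ge\tfrac12\,2^{\varphi(u_j)-\varphi(a_j)}\ge2^{-\Delta_j}.$$
Hence the triple $(S,u_j,\Delta_j)$ adds all subsets of $T$ of size between $u_j$ and $a_{j+1}$. This completes the induction.

Since $\Delta_j\le3d$ and $K\ge36$, we have $a_{j+1}\ge Kd\,a_j/(6\Delta_j)\ge2a_j$. So $u_{j+1}\ge a_j$, and the intervals $(u_j,a_j]$ are disjoint. It follows that $\sum_{j\le R}\Delta_j\le2d+2R\le4d$. By the inequality of arithmetic and geometric means,
$$a_{R+1}\ge K\prod_{j=1}^R\frac{Kd}{6\Delta_j}\ge K\Big(\frac{KR}{24}\Big)^R\ge\frac{36}R\Big(\frac32\Big)^Rd\ge d.$$
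Thus $T\in\mathcal S$. ∎

## C Learning Polynomials over GF(2)

In this appendix, bits are elements of $\mathrm{GF}(2)$ and $\xi_S(x)=\prod_{i\in S}x_i$.

**The Algorithm of Theorem 1.3**: Write $f=\sum_Tc_T\xi_T$. The sum of $f$ over all settings of the bits in $S$ equals $f_S=\sum_{T\supseteq S}c_T\xi_{T\setminus S}$. This polynomial is non-zero exactly when $S$ lies in a monomial of $f$. In that case, having degree at most $\lambda$, it is non-zero on at least a $1/n$ fraction of the points. So the non-zero test of AFK recognizes these sets, and there are at most $n^2$ of them.

Test all singletons in the first round. In each later round, test all unions, of size at most $\lambda$, of two sets that have passed. After $\lceil\log\lambda\rceil+1$ rounds, all these sets are known with high probability. Gaussian elimination then finds a polynomial on these monomials, including the constant one, that is consistent with $\mathrm{poly}(n/\epsilon)$ fresh examples. By Occam's razor, it has error at most $\epsilon$ with high probability. ∎

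*Proof of Theorem 5.2.* Let $\Gamma=100K$, and suppose the learner uses $R$ rounds with $\Gamma^R\le\lambda^{1/3}$. Put $k=\lfloor\lambda/10\rfloor$, let $M$ be as in Assumption 5.1, and set $q_j=8K\Gamma^{j-1}$.

**The Target**: Let $A_0=[n]$. For $j=1,\dots,R$, choose uniformly random disjoint sets $Y_j,A_j\subseteq A_{j-1}$ with $|Y_j|=2M$ and $|A_j|=2^{\lfloor\lambda/\Gamma^j\rfloor}$.

Let $I_j$ be the indicator of an extended binary BCH code of length $2M$, distance at least $2q_j+1$ and codimension $\rho_j\le q_j\log(2M)+1$. Order its coordinates so that the first $M$ bits of a random codeword are uniform. For each $U\subseteq A_j$ with $|U|\le q_j$, draw an independent junta $h_{j,U}\sim\mathcal J_k$ that reads these $M$ bits. There are at most $n^{1/10}$ such sets $U$. Define $F_{R+1}=0$,
$$F_j(x)=I_j(x_{Y_j})\Big(\sum_Uh_{j,U}(x_{Y_j})\,\xi_U(x)+F_{j+1}(x)\Big),$$
and $f=F_1$. Note that $F_j$ depends only on the variables in $Y_j\cup A_j$.

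The indicator $I_j$ is a product of $\rho_j$ affine forms, and $\sum_j\rho_j\log(2M+1)=O(\lambda^{5/6})$. So $f$ has degree at most $k+o(\lambda)\le\lambda$ and at most $R\,2^k\,n^{1/10+o(1)}\le n$ monomials.

**Thin Queries**: Call a query $x^e$ *$j$-thin* if $|e\cap(Y_j\cup A_j)|\le q_j$. It is then also $(j+1)$-thin. Given $A_{j-1}$, a fixed set of size at most $2^{\sqrt\lambda}$ fails to be $j$-thin with probability at most
$$\Big(\frac{2^{\sqrt\lambda}\,|Y_j\cup A_j|}{|A_{j-1}|}\Big)^{q_j}\le2^{-q_j\lambda/(2\Gamma^{j-1})}=n^{-4K}.\tag{6}$$
Let $E_j$ be the event that, for each $i\le j$, all queries in round $i$ are $i$-thin. We also need to control the first round, whose queries may depend on the labels of the examples. We return to this after describing the hybrid argument.

**Replacing the Juntas**: Fix $j\ge1$. Run the learner until it announces its queries for round $j+1$, or its hypothesis if $j=R$. Abort the run if $E_j$ fails.

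Each value of $f$ is determined by the value of $F_j$ and the choices at levels below $j$. At a $j$-thin query around an example $x$, the function $F_j$ vanishes unless the $Y_j$-part of the query is the unique codeword $c(x)$ within distance $q_j$ of $x_{Y_j}$. So this experiment evaluates the juntas $h_{j,U}$ only at the points $c(x)$.

When $c(x)$ exists, it is a uniform codeword, independent of $x_{Y_j}-c(x)$. A distinguisher can therefore embed a uniform challenge input in each example: it draws $x$, finds $c(x)$ by exhaustive search, and shifts $x_{Y_j}$ by a codeword so that the first $M$ bits of $c(x)$ equal the challenge. With all other random choices fixed, the experiment is a circuit of size $\mathrm{poly}(n)=2^{O(k)}$.

By Assumption 5.1 and a hybrid argument over $U$, we may replace all the values $h_{j,U}(c(x))$ by independent random bits. This changes the probability of each event considered below by at most $n^{-2}$.

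After the replacement, each example has its own uniformly random polynomial of degree at most $q_j$ in the variables $A_j$, and this polynomial is added to $F_{j+1}$. Such polynomials correspond bijectively to their tables of values on the ball of radius $q_j$ around $x_{A_j}$. Hence, given the levels up to $j$, everything the learner sees is independent of the deeper levels. For $j<R$, inequality (6) now gives
$$\Pr[E_j\text{ and not }E_{j+1}]\le n^K\cdot n^{-4K}+n^{-2}.\tag{7}$$

**The First Round**: A positive label shows that $x_{Y_1}$ is a codeword, so the labels might reveal $Y_1$. To prevent this, we modify the target. Fix $M$ variables $Y_0$ in advance, and take $A_0=[n]\setminus Y_0$, which does not affect (6). Draw one more junta $h_0\sim\mathcal J_k$, and use the target
$$f(x)=h_0(x_{Y_0})+F_1(x).$$
The bounds on sparsity and degree still hold. So does (7), with $h_0$ counted among the levels below $j$.

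The first-round queries are chosen from random examples alone. By Assumption 5.1, we may replace the values of $h_0$ on these examples by random bits. The queries then become independent of $Y_1$ and $A_1$, so (6) gives $\Pr[\text{not }E_1]\le n^{-3K}+n^{-2}$. Together with (7), this shows that $\Pr[E_R]=1-o(1)$.

**The Error**: Apply the replacement with $j=R$, and include a test point $x^*$ as one more example, hidden from the learner. Let $E^*$ be the event that $I_j(x^*_{Y_j})=1$ for all $1\le j\le R$. It has probability $\pi=2^{-\sum_j\rho_j}=n^{-o(1)}$, independently of the target and of the run.

On $E^*$, the replaced label of $x^*$ is a uniform bit, independent of the prediction $h(x^*)$. So in the real experiment,
$$\Pr[E_R,\ E^*,\ h(x^*)\ne f(x^*)]\ge(1-o(1))\,\pi/2-n^{-2}.$$
If the learner had error at most $1/n$ with probability $2/3$, this probability would be at most $\pi/3+1/n$. This is a contradiction. ∎
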